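# Optimal Error and Sample Size for Polynomial Regression in the Presence of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust polynomial regression, each response lies within $\sigma$ of an unknown polynomial, except that with probability $\rho<1/2$ it is arbitrary. The goal is to recover the polynomial in the supremum norm. Earlier work leaves two gaps. The best error of a polynomial estimate lies between $1.09\sigma$ and $2\sigma$. With $n$ variables and degree $d$ in each, the sample complexity lies between $(cd)^n$ and $(Cnd)^n$, up to logarithms. We close both gaps. The optimal factor tends to $2$ as $d$ or $n$ grows, provided $d\ge2$. The sample complexity is $\Theta(d\sqrt n)^n\log(d/\delta)$ under Chebyshev sampling and $\Theta(nd^2)^n\log(1/\delta)$ under uniform sampling, where $\delta$ is the failure probability. Our estimator uses an idea from causal inference: a confounder that affects only a fraction of the units can be counted as contamination. We apply this idea to the position of a point inside its stratum, which allows strata on which the polynomial is far from constant.

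## 1 Introduction

Suppose we want to recover a polynomial $p$ on $[-1,1]^n$ from its values at random points. Most values carry an adversarial error of size at most $\sigma$, and the rest are arbitrary. We ask for an estimate that is accurate at every point of the cube. For one variable, Kane, Karmalkar and Price [9] obtained error $(2+\epsilon)\sigma$ for every outlier rate below $1/2$, and showed that $1.09\sigma$ is unattainable. Arora et al. [2] extended the algorithm to $n$ variables, with upper and lower sample bounds that differ by a factor of about $n^n$. Both methods divide the cube into strata so small that every polynomial is almost constant on each, and then take medians.

In this paper we allow a polynomial to vary substantially within a stratum. The idea comes from Desai and Sharma [5], who study causal effects under unobserved confounding. They observe that a hidden variable that changes the outcome of only a fraction of the units acts as Huber contamination [8]. One can then estimate robustly within each stratum and reweight the results. In our problem the ignored variable is the position of a point inside its stratum. We widen the strata by a factor of order $\sqrt n$ in each coordinate. Position then has a large effect on some units, but we prove that these units are a small fraction of the stratum, simultaneously for all polynomials. The median absorbs them together with the true outliers.

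When there are no outliers, we prove that the factor $2$ cannot be lowered and that no sampling distribution needs fewer than $(cd\sqrt n)^n\log(d/\delta)$ points. When there are outliers, the coarse strata attain both limits, the second up to the constant $c$. For a fixed degree $d\ge2$, the sample complexity under Chebyshev sampling is thus $n^{n/2+o(n)}$. This is about the square root of the earlier upper bound, and it is superpolynomial in the number of coefficients.

## 2 Background & Contributions

### 2.1 Defining robust polynomial regression

Let $\mathcal P$ be the space of real polynomials in $n$ variables with degree at most $d$ in each. Write $\|\cdot\|$ for the supremum norm on $[-1,1]^n$. Given $p\in\mathcal P$, $\sigma>0$, $\rho\in[0,1/2)$ and a distribution $\chi$ on the cube, data arise in three steps.

1. Points $x_1,\dots,x_M$ are drawn independently from $\chi$.
2. Given the points, each unit is independently marked as an *outlier* with probability at most $\rho$.
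3. An adversary who sees $p$, the points and the marks chooses $y_1,\dots,y_M$. Unmarked units must satisfy $|y_i-p(x_i)|\le\sigma$.

A learner knows $n,d,\chi,\rho,\sigma$, sees the pairs $(x_i,y_i)$, and may be randomized. It has *factor* $A$ and *failure probability* $\delta$ if, for every $p$ and every adversary, its output $\hat p$ satisfies $\|\hat p-p\|\le A\sigma$ with probability at least $1-\delta$. It is *proper* if $\hat p\in\mathcal P$, as required in [2, 9].

The *Chebyshev distribution* is the law of $(\cos\theta_1,\dots,\cos\theta_n)$ for $\theta$ uniform on $[0,\pi]^n$. Logarithms are natural unless a base is shown.

### 2.2 Median-based methods

The method of [9] divides the range of $\theta$ into $m$ equal intervals. It computes the median residual in each, fits a polynomial to these medians by linear programming, and repeats on the new residuals.

In $n$ variables, [2] uses $m^n$ product strata with $m$ of order $nd/\epsilon$. For fixed $\rho,\epsilon,\delta$, this takes $(Cnd)^n\log d$ Chebyshev samples or $(Cnd)^{2n}\log d$ uniform samples. The corresponding lower bounds in [2] are $(cd)^n\log d$ and $(cd)^{2n}$. These bounds, and the interval $[1.09,2]$ for the proper factor, are the best we know of.

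### 2.3 Our contributions

- We show that strata of width of order $1/(d\sqrt n)$ have small weighting bias, and that position within such a stratum affects only a small fraction of the units. (Section 3)
- We prove that proper learners cannot achieve any fixed factor below $2$ once $d\ge2$ and $\max(n,d)$ is large, even with unlimited data. We also raise the two sample lower bounds by factors $n^{n/2}$ and $n^n$. (Section 4)
- We give an estimator on the coarse strata that has factor $2+\epsilon$ for every $\rho<1/2$. An improper version has factor $1+\epsilon$. (Section 5)
- We deduce the sample complexity under Chebyshev and uniform sampling, up to the constant in the base of the exponential. (Section 6)

## 3 Polynomial Regression as Stratified Estimation

For $r\in\mathcal P$, put $\tilde r(\theta)=r(\cos\theta_1,\dots,\cos\theta_n)$. In each variable, $\tilde r$ is an even trigonometric polynomial of degree at most $d$. Bernstein's inequality says that differentiating a trigonometric polynomial of degree at most $d$ multiplies its supremum by at most $d$. Hence, for every multi-index $\alpha$,

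$$\sup_{\theta\in\mathbb R^n}|\partial^\alpha\tilde r(\theta)|\le d^{|\alpha|}\|r\|. \tag{1}$$

### 3.1 Defining the strata and weights

**Lemma 3.1.** *Let $\Theta$ have independent coordinates, each of variance at most $v$, and let $E\Theta=\theta$. Then $|E\tilde r(\Theta)-\tilde r(\theta)|\le nd^2v\|r\|/2$ for all $r\in\mathcal P$.*

*Proof.* Replace $\Theta_j$ by $\theta_j$, one coordinate at a time. Given the other coordinates, the linear Taylor term has mean zero. By (1), the remainder has expected absolute value at most $d^2v\|r\|/2$. Sum over $j$. ∎

**Definition 3.2 (Strata).** Partition $[0,\pi]$ into $m$ intervals of length $h=\pi/m$. Their products are the *strata*, indexed by $w\in\{1,\dots,m\}^n$. Let $\chi$ be a product distribution that gives each stratum a positive probability $\chi_w$. The *node* $c_w$ is the conditional mean of the angle vector in stratum $w$. The *coarseness* is

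$$\kappa=dh\sqrt n .$$

**Theorem 3.3.** *For each $\theta\in[0,\pi]^n$ there are weights $\beta_\theta(w)\ge0$, summing to one, such that for all $r\in\mathcal P$,*

$$\Big|\sum_w\beta_\theta(w)\,\tilde r(c_w)-\tilde r(\theta)\Big|\le\frac{\kappa^2}{2}\|r\|.$$

*Proof.* Because $\chi$ is a product distribution, the nodes form a product grid. In each coordinate, add the reflections of the grid in $0$ and in $\pi$. Consecutive points are then at most $2h$ apart.

Round each $\theta_j$ independently to one of its two neighbouring points, with probabilities that preserve the mean. The variance is at most $h^2$, so Lemma 3.1 bounds the bias by $\kappa^2\|r\|/2$. Reflections do not change $\tilde r$. We may therefore take $\beta_\theta(w)$ to be the probability that the rounded point, reflected back, is $c_w$. ∎

Taking $\theta$ to maximize $|\tilde r|$ gives the next bound.

**Corollary 3.3.1.** *For all $r\in\mathcal P$, $\ (1-\kappa^2/2)\|r\|\le\max_w|\tilde r(c_w)|$.*

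### 3.2 Position within a stratum as contamination

A stratum median ignores the displacement $\theta-c_w$. The next lemma bounds how often this displacement matters.

We use McDiarmid's inequality [13]. It states that if changing the $j$th of several independent arguments changes a function by at most $b_j$, then the function exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_jb_j^2)$.

**Lemma 3.4.** *Let $\Theta$ be the angle vector of a draw from $\chi$, conditioned on stratum $w$. For all $r\in\mathcal P$ and $t>0$,*

$$\Pr\big[\,|\tilde r(\Theta)-\tilde r(c_w)|>(t+\kappa^2/8)\|r\|\,\big]\le2e^{-2t^2/\kappa^2}.$$

*Proof.* The coordinates of $\Theta$ are independent, with variance at most $h^2/4$. Lemma 3.1 gives $|E\tilde r(\Theta)-\tilde r(c_w)|\le\kappa^2\|r\|/8$. By (1), changing one coordinate changes $\tilde r$ by at most $dh\|r\|$. Apply McDiarmid's inequality to both tails. ∎

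**Note 3.5.** The exceptional units do exist. For $d\ge2$, put $u_j=\cos(\lfloor d/2\rfloor\theta_j)$ and $\tilde r=\operatorname{Im}\prod_j(1-u_j^2+\mathrm iu_j)$. Then $r\in\mathcal P$ and $\|r\|\le1$. The value is $0$ where all $u_j=0$. Where all $u_j=1/n$, it tends to $\sin1$ as $n\to\infty$. So an argument that needs every polynomial to be nearly constant on whole strata must use width $O(1/(nd))$.

## 4 Lower bounds without outliers

The adversaries in this section never move a response by more than $\sigma$. The bounds therefore hold for every $\rho\ge0$.

### 4.1 The approximation factor

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $d\ge2$ and $\epsilon,\delta\in(0,1/2]$, and suppose that*

$$d\ge\frac{C\log^3(2/\delta)}{\epsilon^4\delta}\qquad\text{or}\qquad n\ge C\log\frac{\log(2/\delta)}{\epsilon}.$$

*Then there are a continuous function $f$ and a random $p\in\mathcal P$, with $\|f-p\|\le\sigma$ always, such that every fixed $q\in\mathcal P$ satisfies*

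$$\Pr\big[\|q-p\|\le(2-\epsilon)\sigma\big]\le\delta .$$

*Moreover, for every $d\ge2$ and $n\ge1$ there is a pair $(f,p)$ with $\|f-p\|\le\sigma$ always and $E\|q-p\|\ge(2-\frac{15}{d+1})\sigma$ for all $q\in\mathcal P$.*

Appendix B contains the proof. If the adversary reports $y_i=f(x_i)$, the learner's output is independent of $p$. Averaging over the output gives the following.

**Corollary 4.1.1.** *Under the hypothesis of Theorem 4.1, for every proper learner and every sample size, there is an instance on which the error exceeds $(2-\epsilon)\sigma$ with probability at least $1-\delta$.*

For $n=1$, the order of the correction in the expected error is also right. Bohnenblust [3] proved that a set of diameter $\Delta$ in an $N$-dimensional normed space lies in a ball of radius $\Delta N/(N+1)$. The polynomials within $\sigma$ of $f$ have diameter at most $2\sigma$, so a proper learner that sees all of $f$ can guarantee factor $2-2/(d+2)$. The best expected factor in that setting is therefore $2-\Theta(1/d)$.

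### 4.2 The number of samples

**Theorem 4.2.** *For each $A\ge1$ there are $c_A,C_A>0$ with the following property. Let $d\ge2$, $d\sqrt n\ge C_A$ and $\delta\le1/8$. For every distribution $\chi$, a learner with factor $A$ and failure probability $\delta$, proper or not, needs*

$$M\ge(c_Ad\sqrt n)^n\log(d/\delta).$$

*If $\chi$ is uniform, it needs $M\ge(c_And^2)^n\log(1/\delta)$.*

Appendix C contains the proof.

## 5 Upper bounds with outliers

Fix $\epsilon\in(0,1]$ and set

$$\gamma=\tfrac12-\rho,\qquad \tau=\frac{\epsilon}{16},\qquad m=\Big\lceil\frac{\pi d}{\tau}\sqrt{8n\log(16/\gamma)}\Big\rceil. \tag{2}$$

Then $\kappa\le\tau/\sqrt{8\log(16/\gamma)}\le\tau/5$. Throughout this section, $\chi$ is a product distribution as in Definition 3.2.

### 5.1 Bounding the confounded fraction

**Definition 5.1.** A unit with angle vector $\theta$ in stratum $w$ is *confounded for* $r\in\mathcal P$ if $|\tilde r(\theta)-\tilde r(c_w)|>\tau\|r\|$. A stratum is *good* if, for every $r\in\mathcal P$, more than half of its units are neither outliers nor confounded for $r$.

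The condition must hold for every $r$ because the residual polynomial depends on the adversary's responses. A generic uniform convergence bound would ask for about $(d+1)^n$ units per stratum. Far fewer suffice.

**Lemma 5.2.** *If $M\chi_w\ge128e^{2\sqrt n}/\gamma^2$, then stratum $w$ is good with probability at least $1-3\exp(-\gamma^2M\chi_w/16)$.*

Appendix D contains the proof.

### 5.2 Error of the estimator

For $q\in\mathcal P$, let $\mu_w(q)$ be a median of the residuals $y_i-q(x_i)$ in stratum $w$. We run the refinement of [9] on the coarse strata. Start from $q_0=0$ and set

$$g_t\in\arg\min_{g\in\mathcal P}\max_w|\tilde g(c_w)-\mu_w(q_t)|,\qquad q_{t+1}=q_t+g_t .$$

Stop at $T=\lceil\log_2(4(Y+\sigma)/(\epsilon\sigma))\rceil$, where $Y=\max_w|\mu_w(0)|$. The proper estimate is $q_T$. The weighted estimate, at a point $x$ with angle vector $\theta$, is

$$\hat f(x)=q_T(x)+\sum_w\beta_\theta(w)\,\mu_w(q_T).$$

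**Theorem 5.3.** *Suppose $M\min_w\chi_w\ge128e^{2\sqrt n}/\gamma^2$. With probability at least $1-3\sum_w\exp(-\gamma^2M\chi_w/16)$, for every $p$ and every adversary,*

$$\|q_T-p\|\le(2+\epsilon)\sigma\qquad\text{and}\qquad\|\hat f-p\|\le(1+\epsilon)\sigma .$$

*On this event the method solves $O(1+\log\frac{\|p\|+\sigma}{\epsilon\sigma})$ linear programs, each of size polynomial in $M$.*

Appendix E contains the proof.

**Note 5.4.** No learner has a factor below $1$ with $\delta<1/2$, since zero responses are consistent with both $p=\sigma$ and $p=-\sigma$. For $d=1$, the multilinear interpolant of $\hat f$ at the vertices is proper and has factor $1+\epsilon$, because a multilinear polynomial attains its norm at a vertex. So the condition $d\ge2$ in Theorem 4.1 is necessary.

## 6 Applying the bounds

**When $\chi$ is the Chebyshev distribution.** Here $\chi_w=m^{-n}$. The failure probability in Theorem 5.3 is at most $\delta$ once

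$$M\ge\frac{m^n}{\gamma^2}\Big(128e^{2\sqrt n}+16\log\frac{3m^n}{\delta}\Big). \tag{3}$$

**When $\chi$ is uniform.** In one coordinate, interval $j$ has probability $\sin((j-\frac12)h)\sin(h/2)\ge j'/m^2$, where $j'=\min(j,m+1-j)$. Hence

$$m^{2n}\chi_w\ge\prod_jw_j'\ge1+\sum_j(w_j'-1).$$

Put $L=\gamma^2M/(16m^{2n})$. If $L\ge1$, then

$$\sum_w e^{-\gamma^2M\chi_w/16}\le e^{-L}\Big(2\sum_{l\ge0}e^{-Ll}\Big)^n\le4^ne^{-L}.$$

It therefore suffices that

$$M\ge\frac{m^{2n}}{\gamma^2}\Big(128e^{2\sqrt n}+16\log\frac{3\cdot4^n}{\delta}\Big). \tag{4}$$

For fixed $\rho$ and $\epsilon$ we have $m=O(d\sqrt n)$. For $\delta\le1/8$, the brackets in (3) and (4) are at most $C^n\log(d/\delta)$ and $C^n\log(1/\delta)$. Combining this with Theorem 4.2 gives the sample complexity.

**Theorem 6.1.** *Fix $\rho<1/2$. Fix $A>2$ for proper learners, or $A>1$ for unrestricted learners. There are $c,C>0$, depending only on $\rho$ and $A$, such that for $d\ge2$, $d\sqrt n\ge C$ and $\delta\le1/8$, the least sample size $M^*$ that allows factor $A$ and failure probability $\delta$ satisfies*

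$$(cd\sqrt n)^n\log\frac d\delta\le M^*\le(Cd\sqrt n)^n\log\frac d\delta\qquad\text{(Chebyshev)},$$

$$(cnd^2)^n\log\frac1\delta\le M^*\le(Cnd^2)^n\log\frac1\delta\qquad\text{(uniform)}.$$

## 7 Related Work

Our results draw on robust curve fitting, causal inference and approximation theory. Arora and Khot [1] studied polynomial fitting with both noise and outliers, and Guruswami and Zuckerman [7] gave an efficient algorithm for outlier rates below about $1/\log d$. The closest works are [9] and [2]. We take from them the Chebyshev partition, the iterated fit to residual medians, and the device of hiding a peaked polynomial in an unsampled region. Contaminated responses have also been studied for linear regression under mean-square and Euclidean losses [4, 6].

From Desai and Sharma [5] we take the treatment of an ignored variable as contamination, followed by robust estimation within strata and reweighting. They assume a bound on the affected fraction. Here that fraction depends on the residual polynomial, and Lemma 5.2 proves the bound. We use none of their theorems.

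For exact Chebyshev grids, a bound like Corollary 3.3.1 follows by applying the inequality of Ehlich and Zeller [14] in each variable. That bound concerns values at prescribed points, which our learner does not observe. The rotation product in Appendix B is the one used in quantum Zeno experiments [10]. Lachance, Saff and Varga [11] solved a related extremal problem for polynomials with a prescribed zero on the circle.

## 8 Conclusion

The factor $2$ is optimal for proper robust polynomial regression, and $d\sqrt n$ is the right number of strata per coordinate, up to a constant. The saving in samples comes from counting variation within a stratum as contamination. We have not determined the exact factor for small fixed $(n,d)$, or how the constants in Theorem 6.1 depend on $A$ and $\rho$.

# Supplementary Materials

In Appendices B and C we rescale so that $\sigma=1$.

## A Peaked polynomials

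For $k\ge2$, define $\Phi_k$ by

$$\Phi_k(\sin^2\phi)=\Big(\frac{\sin k\phi}{k\sin\phi}\Big)^2=\frac1{k^2}\sum_{j,l=0}^{k-1}\cos(2(j-l)\phi).$$

The last expression shows that $\Phi_k$ is a polynomial of degree $k-1$ with $\Phi_k(0)=1$.

**Lemma A.1.** *For $u\in[0,1]$, $\ 0\le\Phi_k(u)\le(1+k^2u/\pi^2)^{-1}$.*

*Proof.* Write $u=\sin^2\phi$ with $\phi\in[0,\pi/2]$. Suppose first that $\phi\le\pi/(2k)$. We use $|\sin y|\ge2|y|/\pi$ for $|y|\le\pi/2$, and $\sum_{j,l}(j-l)^2=k^2(k^2-1)/6$. These give

$$\Phi_k(u)=1-\frac2{k^2}\sum_{j,l}\sin^2((j-l)\phi)\le1-\frac{4(k^2-1)\phi^2}{3\pi^2}\le1-\frac{k^2u}{\pi^2},$$

which implies the claim. Otherwise $k^2u\ge k^2\sin^2(\pi/(2k))\ge2$, and so $\Phi_k(u)\le(k^2u)^{-1}\le(1+k^2u/2)^{-1}$. ∎

For $d\ge2$ and $t\in[-1,1]^n$, take $k=\lfloor d/2\rfloor+1$ and put $\Psi_t(x)=\prod_j\Phi_k((x_j-t_j)^2/4)$, where $j$ runs over coordinates. Then $\Psi_t\in\mathcal P$ and $\Psi_t(t)=1$. On the cube,

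$$0\le\Psi_t(x)\le\prod_j\Big(1+\frac{d^2(x_j-t_j)^2}{16\pi^2}\Big)^{-1}\le\Big(1+\frac{d^2|x-t|_2^2}{16\pi^2}\Big)^{-1}. \tag{5}$$

## B Proof of Theorem 4.1

Parts I and II work in one variable. This is enough for every $n$: let $f$ and $p$ depend on the first coordinate only, and restrict $q$ to the first coordinate axis.

**PART I. A construction in one variable.** Fix an integer $L\ge1$ such that $k=\lfloor d/L\rfloor+1\ge3$. Let $R$ be the rotation of $\mathbb R^2$ by $\pi/k$, and define

$$F(z)=e_1^\top R\,\big(\operatorname{diag}(1,z)\,R\big)^{k-1}e_1=\sum_{j=0}^{k-1}F_jz^j .$$

The coefficients are real. For $|z|=1$ all the matrices are unitary, so $|F(z)|\le1$. Also

$$F(1)=e_1^\top R^ke_1=-1,\qquad F(0)=a:=\cos^k(\pi/k).$$

From $\cos y\ge1-y^2/2$ and Bernoulli's inequality,

$$a^j\ge1-\frac{j\pi^2}{2k}\qquad(j\ge1). \tag{6}$$

Put $D=d+1$. Let $\zeta_1,\dots,\zeta_L$ be independent and uniform on the $2D$th roots of unity, and set

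$$G(z)=\prod_{l=1}^LF(z\bar\zeta_l)F(z\zeta_l)=\sum_jG_jz^j .$$

This polynomial has real coefficients, degree at most $2L(k-1)\le2d$, and constant term $a^{2L}$. Its modulus on the unit circle is at most $1$. With $T_j$ the Chebyshev polynomials, define

$$f=a^{2L}T_D,\qquad p=-\sum_{j=1}^{2d}G_jT_{|D-j|}.$$

The function $f$ is not random, and $p$ has degree at most $d$. Since

$$(f-p)(\cos\theta)=\operatorname{Re}\big(e^{-\mathrm iD\theta}G(e^{\mathrm i\theta})\big),$$

we have $\|f-p\|\le1$, and hence $\|p\|\le2$.

We need three identities. First, a $2D$th root of unity $\omega$ has $\omega^D=T_D(\operatorname{Re}\omega)=\pm1$, so

$$\omega^Dp(\operatorname{Re}\omega)=a^{2L}-\operatorname{Re}G(\omega). \tag{7}$$

Second, let $q$ have degree at most $d$, and put $u(\omega)=\omega^Dq(\operatorname{Re}\omega)$. This is a linear combination of $\omega^1,\dots,\omega^{2D-1}$, so

$$Eu(\zeta_l)=0. \tag{8}$$

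Third, for $l\ne1$, averaging $F(\zeta_1\bar\zeta_l)F(\zeta_1\zeta_l)$ over $\zeta_l$ gives $\sum_jF_j^2\zeta_1^{2j}$. With $v=\zeta_1^2$ and $F(1)=-1$, it follows that

$$E[G(\zeta_1)\mid\zeta_1]=-F(v)\Big(\sum_jF_j^2v^j\Big)^{L-1}.$$

The right side has degree at most $L(k-1)<D$ in $v$, and $v$ is uniform on the $D$th roots of unity. Its mean is therefore its constant term. By symmetry, for every $l$,

$$EG(\zeta_l)=-a^{2L-1}. \tag{9}$$

Now take $L=1$, so that $k=d+1$. Equations (6)–(9) give

$$E\|p-q\|\ge E\big[\zeta_1^D(p-q)(\operatorname{Re}\zeta_1)\big]=a^2+a\ge2-\frac{3\pi^2}{2(d+1)} .$$

This proves the last claim of the theorem.

**PART II. Large degree.** Take $L=\lceil9\log(2/\delta)/\epsilon\rceil$. If $C$ is large enough, the hypothesis on $d$ implies $d\ge8\pi^2L^3/(\epsilon\delta)$. In particular $k\ge3$. Since $k>d/L$, inequality (6) gives

$$1-a^{2L}\le\frac{\pi^2L^2}{d}\le\frac{\epsilon\delta}{8L}.$$

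Fix $q$. If $\|q\|>4$, then $\|q-p\|>2$ always, so assume $\|q\|\le4$. Then $u\ge-4$, and (8) implies

$$\Pr[u(\zeta_l)\le\epsilon/2]\ge\frac{\epsilon}{8+\epsilon}\ge\frac\epsilon9 .$$

Thus some $l$ has $u(\zeta_l)\le\epsilon/2$, except with probability at most $e^{-L\epsilon/9}\le\delta/2$.

The variable $1+\operatorname{Re}G(\zeta_l)$ is nonnegative. By (9), its mean is at most $\epsilon\delta/(8L)$. Markov's inequality and a union bound show that it is at most $\epsilon/4$ for all $l$, except with probability at most $\delta/2$.

When both events hold, (7) gives, for that index $l$,

$$\|p-q\|\ge a^{2L}-\operatorname{Re}G(\zeta_l)-u(\zeta_l)\ge\Big(1-\frac\epsilon8\Big)+\Big(1-\frac\epsilon4\Big)-\frac\epsilon2>2-\epsilon .$$

**PART III. Many variables.** Let $N=(d+1)^n=\dim\mathcal P$. We first find $40N$ peaked polynomials that barely overlap.

In each coordinate, one of $|x_j-t_j|$ and $|x_j-t_j'|$ is at least $|t_j-t_j'|/2$. So (5) gives

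$$\Psi_t(x)\Psi_{t'}(x)\le K(t,t'):=\prod_j\Big(1+\frac{d^2(t_j-t_j')^2}{64\pi^2}\Big)^{-1}.$$

Let $B=(240e\pi^2)^2$ and $\lambda=e^{-n/(2B)}$. Fix $t'$, and let $t$ be uniform on the cube. Using $(1+y)^{-B}\le(1+By)^{-1}$ for $y\ge0$,

$$EK(t,t')^B\le\Big(\frac12\int_{\mathbb R}\frac{dy}{1+Bd^2y^2/(64\pi^2)}\Big)^n=\Big(\frac{4\pi^2}{d\sqrt B}\Big)^n .$$

Markov's inequality gives $\Pr[K(t,t')\ge\lambda^2]\le(60d)^{-n}\le1/(40N)$. We can therefore choose greedily a set $\mathcal T$ of $40N$ points with $K(t,t')<\lambda^2$ for all distinct pairs. At any $x$, at most one $t\in\mathcal T$ then has $\Psi_t(x)>\lambda$.

Next we choose signs that no polynomial can follow. The sets $\{q>0\}$, for $q\in\mathcal P$, have VC dimension at most $N$. By Sauer's lemma [12], they induce at most $(40e)^N$ sign patterns on $\mathcal T$. By Hoeffding's inequality, uniform random signs agree with a fixed pattern on at least three quarters of $\mathcal T$ with probability at most $e^{-5N}$. Since $40e<e^5$, there are signs $s_t$ such that every $q\in\mathcal P$ has $s_tq(t)\le0$ on at least a quarter of $\mathcal T$.

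Let $L=\lceil4\log(1/\delta)\rceil$, and let $S$ be the set of values of $L$ independent uniform draws from $\mathcal T$. Define

$$p_S=\frac{2}{1+2L\lambda}\sum_{t\in S}s_t\Psi_t .$$

For any two possible sets $S,S'$ and any $x$, we have $\sum_{t\in S\triangle S'}\Psi_t(x)\le1+2L\lambda$. Hence $\|p_S-p_{S'}\|\le2$. The continuous function $f=\frac12(\max_Sp_S+\min_Sp_S)$ is therefore within $1$ of every $p_S$.

Fix $q\in\mathcal P$. With probability at least $1-(3/4)^L\ge1-\delta$, some $t\in S$ has $s_tq(t)\le0$. In that case

$$\|p_S-q\|\ge s_tp_S(t)\ge\frac{2(1-L\lambda)}{1+2L\lambda}\ge2-6L\lambda .$$

If $C$ is large enough, the hypothesis on $n$ gives $6L\lambda<\epsilon$. ∎

## C Proof of Theorem 4.2

**PART I. Hiding a polynomial.** Suppose $g_1,\dots,g_J\in\mathcal P$ satisfy $\|g_j\|>2A$. Suppose also that the sets $B_j=\{x\in[-1,1]^n:|g_j(x)|>1\}$ are disjoint and have average probability at most $\nu\le1/2$. We claim that

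$$M\ge\frac1{2\nu}\log\frac J{4\delta}. \tag{10}$$

Let $Z$ count the sets $B_j$ that contain no sample point. By convexity, $EZ\ge J(1-\nu)^M\ge Je^{-2\nu M}$. For $j\ne l$,

$$(1-\chi(B_j)-\chi(B_l))^M\le(1-\chi(B_j))^M(1-\chi(B_l))^M .$$

Thus $EZ^2\le EZ+(EZ)^2$, and the Cauchy–Schwarz inequality gives $\Pr[Z>0]\ge EZ/(1+EZ)$.

Take $p=\sum_jb_jg_j$ with independent fair bits $b_j\in\{0,1\}$. If $Z=0$, the adversary reports exact values. Otherwise it finds the first empty set $B_l$ and reports $y_i=p(x_i)-b_lg_l(x_i)$. This is allowed because $|g_l(x_i)|\le1$.

Given the points and the other bits, these responses do not depend on $b_l$. The two possible polynomials are more than $2A$ apart, so the learner fails with conditional probability at least $1/2$. Hence $EZ/(1+EZ)\le2\delta$. This gives $EZ\le4\delta$, and (10) follows.

**PART II. Any distribution.** Put $R=4\pi\sqrt{3A}/d$ and $J=\lfloor1/(2R)\rfloor+1$. For $t\in[-1,0]\times[-1,1]^{n-1}$, let

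$$t^{(j)}=t+2R(j-1)e_1,\qquad g_j=3A\,\Psi_{t^{(j)}}\qquad(1\le j\le J).$$

These centres lie in the cube. By (5), $B_j$ lies in the open Euclidean ball of radius $R$ around $t^{(j)}$, so the sets are disjoint. Each ball has volume at most

$$\nu=\big(R\sqrt{2\pi e/n}\big)^n .$$

Choose $t$ uniformly from its box, which has volume at least $1$. A fixed $x$ then lies in the $j$th ball with probability at most $\nu$. By Fubini's theorem, some $t$ makes the average of the $\chi(B_j)$ at most $\nu$.

For $C_A$ large, $\nu\le1/2$, so (10) applies. Since $J\ge\max(1,1/(2R))$ and $\delta\le1/8$,

$$\log\frac J{4\delta}\ge\max\Big(\log2,\ \log\frac d\delta-\log\big(32\pi\sqrt{3A}\big)\Big)\ge c_A'\log\frac d\delta$$

for some $c_A'>0$. The first bound follows.

**PART III. The uniform distribution.** Take $J=1$ and $g_1(x)=3A\prod_j\Phi_{d+1}(u_j)$, where $u_j=(1-x_j)/2$. Then $g_1\in\mathcal P$ and $\|g_1\|=3A$. By Lemma A.1, $B_1$ is contained in $\{\sum_ju_j<3A\pi^2/d^2\}$. The $u_j$ are independent and uniform on $[0,1]$, so

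$$\chi(B_1)\le\frac{(3A\pi^2/d^2)^n}{n!}\le\Big(\frac{3eA\pi^2}{nd^2}\Big)^n .$$

For $C_A$ large, this is at most $1/2$. Apply (10), using $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. ∎

## D Proof of Lemma 5.2

Let $k$ be the number of units in stratum $w$. By the Chernoff bound, $k\ge M\chi_w/2$ except with probability at most $e^{-M\chi_w/8}$. Condition on the set of units in the stratum, and assume this bound on $k$. Then $k\ge64e^{2\sqrt n}/\gamma^2$. The angle vectors $\Theta^{(1)},\dots,\Theta^{(k)}$ of these units are independent copies of the $\Theta$ in Lemma 3.4.

**PART I. A fixed polynomial.** By scaling, it suffices to bound the confounded fraction for $\|r\|=1$. Put $\Delta_r(\theta)=\tilde r(\theta)-\tilde r(c_w)$. Let $\varphi(y)$ equal $0$ for $|y|\le\tau/2$, equal $1$ for $|y|\ge\tau$, and be linear in $|y|$ in between. The fraction of units confounded for $r$ is at most $\frac1k\sum_i\varphi(\Delta_r(\Theta^{(i)}))$.

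Since $\kappa^2/8\le\tau/4$, Lemma 3.4 with $t=\tau/4$ and the choice (2) give

$$E\varphi(\Delta_r(\Theta))\le2e^{-\tau^2/(8\kappa^2)}\le\gamma/8 .$$

**PART II. All polynomials at once.** Define

$$V=\sup_{\|r\|=1}\Big(\frac1k\sum_i\varphi(\Delta_r(\Theta^{(i)}))-E\varphi(\Delta_r(\Theta))\Big).$$

We use two standard facts [12]. The expected one-sided uniform deviation of a function class is at most twice its Rademacher average. Composing the class with an $\ell$-Lipschitz function multiplies that average by at most $\ell$. Since $\varphi$ is $(2/\tau)$-Lipschitz, for independent uniform signs $s_i$ we get

$$EV\le\frac4\tau\,E\sup_{\|r\|=1}\frac1k\sum_is_i\Delta_r(\Theta^{(i)}).$$

The Taylor series

$$\Delta_r(\theta)=\sum_{\alpha\ne0}\frac{\partial^\alpha\tilde r(c_w)}{\alpha!}(\theta-c_w)^\alpha$$

converges absolutely by (1). Each monomial has absolute value at most $h^{|\alpha|}$ on the stratum, so

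$$E\Big|\frac1k\sum_is_i(\Theta^{(i)}-c_w)^\alpha\Big|\le\frac{h^{|\alpha|}}{\sqrt k}.$$

Bounding the coefficients by (1) and summing over $\alpha$,

$$EV\le\frac{4}{\tau\sqrt k}\sum_{\alpha\ne0}\frac{(dh)^{|\alpha|}}{\alpha!}=\frac{4(e^{\kappa\sqrt n}-1)}{\tau\sqrt k}\le\frac{4\kappa e^{\sqrt n}}{\tau\sqrt k}\le\frac\gamma8 .$$

The second inequality uses convexity and $\kappa\le1$. The last uses $\kappa\le\tau/5$ and the bound on $k$.

Changing one unit changes $V$ by at most $1/k$. By McDiarmid's inequality, $V\le3\gamma/8$ except with probability at most $e^{-k\gamma^2/8}$. Together with Part I, this bounds the confounded fraction by $\gamma/2$ for every $r$.

**PART III. Adding the outliers.** By Hoeffding's inequality, the fraction of outliers is less than $\rho+\gamma/2$ except with probability at most $e^{-k\gamma^2/2}$. The two fractions then sum to less than $\rho+\gamma=1/2$, so the stratum is good. Each of the three exceptional probabilities is at most $\exp(-\gamma^2M\chi_w/16)$. ∎

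## E Proof of Theorem 5.3

By Lemma 5.2 and a union bound, all strata are good with the stated probability. This event depends only on the points and the marks. We work on it from now on.

**PART I. The medians.** Let $q\in\mathcal P$ be arbitrary, and put $r=p-q$. A unit in stratum $w$ that is neither an outlier nor confounded for $r$ has residual within $\sigma+\tau\|r\|$ of $\tilde r(c_w)$. More than half of the units are of this kind, so

$$|\mu_w(q)-\tilde r(c_w)|\le\sigma+\tau\|r\|. \tag{11}$$

Take $q=0$. Then (11) gives $Y\le\sigma+(1+\tau)\|p\|$, which bounds the number of rounds. With Corollary 3.3.1 it also gives $(1-\kappa^2/2-\tau)\|p\|\le Y+\sigma$. Hence $\|p\|\le2(Y+\sigma)$.

Each linear program has $(d+1)^n+1$ variables and $2m^n$ constraints, and $(d+1)^n\le m^n\le M$.

**PART II. The proper estimate.** Put $r_t=p-q_t$. By (11), the candidate $g=r_t$ has objective value at most $\sigma+\tau\|r_t\|$ in round $t$, and so does the minimizer $g_t$. Therefore $r_{t+1}=r_t-g_t$ has absolute value at most $2(\sigma+\tau\|r_t\|)$ at every node. By Corollary 3.3.1,

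$$\|r_{t+1}\|\le\Lambda(\sigma+\tau\|r_t\|),\qquad\Lambda=\frac2{1-\kappa^2/2}\le2+\tau .$$

Since $\tau\le1/16$, we have $\Lambda\tau\le17\tau/8\le1/2$ and $(2+8\tau)(1-17\tau/8)\ge2+\tau$. Iterating the recursion gives

$$\|r_T\|\le\frac{\Lambda\sigma}{1-\Lambda\tau}+2^{-T}\|p\|\le(2+8\tau)\sigma+\frac{\epsilon\sigma}2=(2+\epsilon)\sigma .$$

**PART III. The weighted estimate.** The error at $x$ splits into the error of the medians and the bias of the weights:

$$\hat f(x)-p(x)=\sum_w\beta_\theta(w)\big(\mu_w(q_T)-\tilde r_T(c_w)\big)+\Big(\sum_w\beta_\theta(w)\tilde r_T(c_w)-\tilde r_T(\theta)\Big).$$

Bound the first term by (11) and the second by Theorem 3.3. Since $\|r_T\|\le3\sigma$,

$$|\hat f(x)-p(x)|\le\sigma+(\tau+\kappa^2/2)\|r_T\|\le(1+6\tau)\sigma\le(1+\epsilon)\sigma .\qquad∎$$
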